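\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\Om}{\Omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\Uad}{\mathcal U_{ad}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cD}{\mathcal D}
\newcommand{\cO}{\mathcal O}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
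\newcommand{\uh}{\hat u}
\newcommand{\Psih}{\hat\Psi}

\title[Every control can be time-optimal]{Bilinear Schr\"odinger equations\\ for which every control is time-optimal;\\ existence of singular arcs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study which controls can be optimal for the Dirichlet Schr\"odinger equation with one scalar bilinear control. Let the dimension be at least two, and let the control potential be smooth and nowhere locally constant, as for a uniform electric field. For a Baire generic pair made of a $C^1$ domain and an $H^1_0$ initial state, we prove that the final states produced by distinct controls or horizons are linearly independent. Hence every measurable admissible control is the unique time-optimal control between its end points. For the same pairs, a suitable unnormalized final target makes the reduced cost uniformly close, up to a constant, to any weakly continuous functional of the control. Every control is also time-optimal for explicit polynomial data on boxes with an irrational squared aspect ratio. Finally, for tracking problems on $C^2$ domains, with a $C^3$ potential that is nonzero a.e.\ and whose gradient vanishes on the boundary, we exhibit open sets of data for which every optimal control has a singular arc. This answers a question of Aronna, Bonnans and Kr\"oner.
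\end{abstract}

\maketitle

\section{Introduction}

This paper asks how much optimality restricts the shape of a control for the Schr\"odinger equation. We show that, for generic domains and initial states in dimension at least two, time-optimality does not restrict it at all.

Let $\Om\subset\RR^n$ be open and bounded, and let $b$ be a real potential. The state equation is
\begin{equation}\label{state}
i\dot\Psi=-\Delta\Psi+u(t)b(x)\Psi\ \text{ in }(0,T)\times\Om,\qquad \Psi|_{\partial\Om}=0,\qquad\Psi(0)=\Psi_0 .
\end{equation}
We write $\Psi(t;u)$ for its solution. Given $u_m<u_M$, let $\Uad$ be the set of measurable $u:(0,T)\to[u_m,u_M]$. We consider the problem of reaching a given state in minimum time, and the control-affine problem
\begin{equation}\label{P}\tag{P}
\min_{u\in\Uad}F(u):=\alpha\int_0^Tu\dd t+\frac12\int_0^T\|\Psi(t;u)-\Psi_d(t)\|^2\dd t+\frac12\|\Psi(T;u)-\Psi_{dT}\|^2,
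\end{equation}
where $\alpha\in\RR$ and $\|\cdot\|$ is the $L^2$ norm. Aronna, Bonnans and Kr\"oner \cite{ABK} characterize quadratic growth for \eqref{P}, assuming in particular that the control has finitely many boundary and singular arcs. They observe singular arcs numerically and leave their existence as an open problem.

Our contribution has three parts.

(i) \emph{Generic domains} (Theorem \ref{thm:main}). Let $n\ge2$, and let $b\in C^\infty(\RR^n)$ be constant on no nonempty open set, for instance $b(x)=x_1$. For a residual set of pairs $(\Om,\Psi_0)$, in the $C^1\times H^1_0$ topology, the states $\Psi(T;u)$ with $T\ge0$ and $u\in L^2(0,T)$ are linearly independent. So the final wave function determines the horizon and the whole control, and every admissible control is time-optimal. Moreover, linear forms of $\Psi(T;u)$ approximate every weakly continuous function on $\Uad$. By changing only $\Psi_{dT}$ we can thus give $F$ any such shape, up to a constant and an arbitrarily small error.

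(ii) \emph{Explicit systems} (Theorem \ref{thm:box}). On a box with sides $L_1,\dots,L_n$, where $n\ge2$ and $L_1^2/L_2^2$ is irrational, the final state determines the horizon and the control under explicit conditions on Fourier coefficients. They hold for $\Psi_0=\prod_jx_j(L_j-x_j)$ and $b=\Psi_0^2$.

(iii) \emph{Stable singular arcs} (Theorem \ref{thm:sing}). Let $n\ge1$, let $\Om$ be $C^2$, and let $b$ be $C^3$ with $\nabla b=0$ on $\partial\Om$. Take the trajectory $\Psih$ in $H^1_0$ of a control that stays away from the bounds, with $b\Psih(t)\ne0$ for all $t$. For all data close to those of tracking $\Psih$, every solution of \eqref{P} consists of one singular arc and at most two short boundary arcs.

The proof of (i) deforms a flat piece of the boundary by an amount of order $K^{-2}$. A wave of frequency $K$ that bounces on this piece feels the deformation as a transverse potential of order one. We choose this potential so that wave packets drift sideways along prescribed paths, almost without spreading. Each packet then stores in its phase a prescribed linear functional of the control. Genericity is meant in the sense of Baire only, and we obtain no quantitative stability. Our residual set contains a dense set of pairs with $C^\infty$ domains, but we do not prove genericity in the $C^\infty$ topology.

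We now discuss earlier work. In finite dimension, Sussmann \cite{Su86} showed that each measurable control is time-optimal for some smooth system built from that control. For generic single-input systems, Boarotto and Sigalotti \cite{BS} proved that time-optimal controls are smooth outside a countable set. Part (i) shows that the generic behavior of \eqref{state} is the opposite one, with a single system serving for all controls. Chattering solutions have been found for a finite-level quantum system by Robin et al.\ \cite{RBSS} and for a parabolic problem by Christof \cite{Ch}. For the stability of bang-singular-bang controls of ordinary differential equations see Felgenhauer \cite{Fe}.

For \eqref{state}, Ball, Marsden and Slemrod \cite{BMS} showed that the reachable set is meager. Nevertheless, approximate controllability is generic with respect to the potentials, see Mason and Sigalotti \cite{MS}. In dimension one, for suitable $b$, local exact controllability holds near the ground state in a smoother space, see Beauchard and Laurent \cite{BL}. These results describe the range of the end-point map, and we know of no earlier result on its global injectivity. Caro and Ruiz \cite{CR} recover a time-dependent potential on $\RR^n$ from the final states of \emph{all} initial states. Fliess \cite{Fl} and Sussmann \cite{Su76} approximate continuous functionals by bilinear systems that depend on the functional; see \cite{GO} for the counterpart in reservoir computing. Part (i) says that one wave function can play the role of the signature of a path \cite{HL}.

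We borrow three ideas: bouncing ball quasimodes (see \cite{BZ}), the reduction of high frequency dynamics on tori to resonant directions (Anantharaman and Maci\`a \cite{AM}), and the encoding of many experiments in one datum of limited smoothness (as in Helin et al.\ \cite{HLO}).

Section \ref{sec:set} fixes the setting, and Section \ref{sec:probe} constructs the wave packets. Generic domains are treated in Section \ref{sec:gen} and boxes in Section \ref{sec:box}. Section \ref{sec:appl} draws the consequences for optimal control, and Section \ref{sec:sing} deals with singular arcs.

\section{The state equation in a semigroup setting}\label{sec:set}

\subsection{Notation and basic estimates}
Set $H:=L^2(\Om;\CC)$ and $V:=H^1_0(\Om;\CC)$. The product $\la\cdot,\cdot\ra$ is linear in its first argument. Let $A:=-\Delta$, with $\dom(A)=\{\psi\in V;\ \Delta\psi\in H\}$. Controls are real valued. For $b$ bounded and $u\in L^2(0,T)$, the semigroup solution of \eqref{state} is $\Psi(t;u)=U_u(t)\Psi_0$, with $U_u(t)$ unitary on $H$.

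\begin{lemma}\label{lem:basic}
Let $b\in W^{2,\infty}(\Om)$, and let $X$ be $H$, $V$ or $\dom(A)$, normed by $\|(1+A)^{j/2}\cdot\|$ with $j=0,1,2$ respectively.

{\rm(i)} We have $\|U_u(t)\|_{\cL(X)}\le e^{c\|u\|_1}$, where $c$ depends only on $n$ and $\|b\|_{W^{2,\infty}}$.

{\rm(ii)} If $u_k\to u$ weakly in $L^2(0,T)$ and the initial states converge in $X$, then the solutions converge in $C([0,T];X)$.

{\rm(iii)} If $Z\in H^1(0,T;H)\cap L^2(0,T;\dom(A))$, then
\[
\|Z(t)-U_u(t)Z(0)\|\le\int_0^t\|i\dot Z-AZ-ubZ\|\dd t' .
\]
\end{lemma}

\begin{proof}
The group $e^{-itA}$ is isometric on $X$. Multiplication by $b$ is bounded on $X$, since $A(b\psi)=bA\psi-2\nabla b\cdot\nabla\psi-\psi\Delta b$. So (i) follows from Gronwall's lemma, and (ii) from (i) and \cite[Thm.\ 3.6]{BMS}. Point (iii) is Duhamel's formula.
\end{proof}

In particular $F$ is weakly continuous on the weakly compact set $\Uad$, so \eqref{P} has a solution. Extending controls by zero, we set, for integers $R\ge1$,
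\[
\cP:=\{(T,u);\ T\ge0,\ u\in L^2(0,T)\},\qquad \cP_R:=\{(T,u)\in\cP;\ T\le R,\ \|u\|_2\le R\}.
\]
With the weak topology of $L^2(0,R)$ on the second factor, $\cP_R$ is compact and metrizable.

\subsection{Variable domains}
Until the end of Section \ref{sec:gen} we assume that
\begin{equation}\label{hypb}
n\ge2,\qquad b\in C^\infty(\RR^n;\RR)\text{ is constant on no nonempty open set.}
\end{equation}
Fix a bounded connected open set $\Om_0$ with $C^\infty$ boundary. Let $\cD$ be the set of $C^1$ diffeomorphisms $\Phi$ of $\RR^n$ such that $\Phi-{\rm id}$ and its derivative tend to zero at infinity, with the $C^1$ distance. The space of data is
\[
\cX:=\cD\times H^1_0(\Om_0;\CC),\qquad\text{with}\quad\Om:=\Phi(\Om_0),\quad\Psi_0:=\psi\circ\Phi^{-1}\quad\text{for }(\Phi,\psi)\in\cX .
\]
It is open in an affine Banach space, hence a Baire space. The smooth $\Phi$ are dense in $\cD$. We extend states by zero outside $\Om$.

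\begin{lemma}\label{lem:cont}
The map $(\Phi,\psi,T,u)\mapsto\Psi(T;u)$ is continuous from $\cX\times\cP_R$ to $L^2(\RR^n)$.
\end{lemma}

\begin{proof}
Take a convergent sequence of arguments, with domains $\Om_k$ and solutions $\Psi_k$ on $[0,R]$. By Lemma \ref{lem:basic}(i) and the equation, $\Psi_k$ is bounded in $L^\infty(0,R;H^1_0(\Om_k))$ and $\dot\Psi_k$ is bounded in $L^2(0,R;H^{-1}(\Om_k))$. Hence $\|\Psi_k(t)-\Psi_k(t')\|^2\le C|t-t'|^{1/2}$. By the theorems of Rellich and Ascoli, the sequence is relatively compact in $C([0,R];L^2(\RR^n))$.

A limit point is bounded in $H^1(\RR^n)$ and vanishes outside the $C^1$ domain $\Om$, so it belongs to $L^\infty(0,R;V)$. Each compact subset of $\Om$ lies in $\Om_k$ for large $k$, so the limit point solves \eqref{state} in the sense of distributions. Such a solution is unique, by conservation of the $L^2$ norm.
\end{proof}

For $G\in C(\cP_R;\CC)$ and $\eps>0$, let $\cO(R,G,\eps)$ be the set of $(\Phi,\psi)\in\cX$ for which some $p\in C([0,R];L^2(\RR^n))$ satisfies, for all $(T,u)\in\cP_R$ and $t\in[0,R]$,
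\begin{equation}\label{defO}
|\la\Psi(T;u),p(T)\ra-G(T,u)|<\eps,\qquad|\la\Psi(T;u),p(t)\ra|<|G(T,u)|+\eps .
\end{equation}
This set is open, by Lemma \ref{lem:cont} and compactness. The next section shows that it is dense.

\section{Construction of the wave packets}\label{sec:probe}

\subsection{Channels}

\begin{definition}
A \emph{channel} of a smooth domain $\Om$ is a broken line $P_0\dots P_r$, $r\ge1$, such that:

{\rm(a)} the $P_j$ are distinct points of $\partial\Om$, and the open segments lie in $\Om$;

{\rm(b)} near each $P_j$, $\Om$ coincides with a half-space, bounded by a hyperplane $\Pi_j$;

{\rm(c)} the law of reflection holds at $P_1,\dots,P_{r-1}$, and the first and last segments are orthogonal to $\Pi_0$ and $\Pi_r$ respectively.
\end{definition}

Let $L$ be the length of a channel. We unfold it, using coordinates $(y,s)\in\RR^{n-1}\times\RR$. Let $\Gamma_1$ be an affine isometry such that $s\mapsto\Gamma_1(0,s)$ runs from $P_0$ along the first segment. Set $\Gamma_{j+1}:=\Sigma_j\Gamma_j$, where $\Sigma_j$ is the reflection in $\Pi_j$. If $D\subset\RR^{n-1}$ is a small ball centered at $0$, the hyperplanes $\Gamma_j^{-1}\Pi_j$ cut $D\times(0,L)$ into consecutive pieces $Z_1,\dots,Z_r$. The set $\Gamma_jZ_j\subset\Om$ is a thin tube around the $j$th segment.

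By (a) and (b), two parallel segments of a channel are disjoint, and $P_j$ lies only on the segments adjacent to it. We take $D$ so small that parallel tubes are disjoint, and that the end faces at $P_j$ lie in a ball around $P_j$ in which $\Om$ is a half-space and which meets no other tube. Set
\[
\beta:=b\circ\Gamma_j\ \text{ on }Z_j,\qquad\bar b(y):=\frac1L\int_0^L\beta(y,s)\dd s .
\]
The function $\beta$ is Lipschitz. Its integrals in $s$ against smooth functions are smooth in $y$, because the cuts depend affinely on $y$. We call the channel \emph{active} if $\nabla\bar b(0)\ne0$.

\begin{lemma}\label{lem:channel}
The smooth $\Phi$ for which $\Phi(\Om_0)$ has an active channel are dense in $\cD$.
\end{lemma}

\begin{proof}
Start from a smooth $\Phi$ and a small $\delta>0$. We use the following flattening operation. Let $\Pi$ be a hyperplane through $P\in\partial\Om$, at an angle at most $\delta$ from the tangent plane. In coordinates where $P=0$ and $\Pi=\{x_n=0\}$, the boundary is locally a graph $x_n=h(x')$. Let $0\le\chi\le1$ be a cut-off function equal to $1$ near $0$. The map $x\mapsto(x',x_n-\chi(x/\varrho)h(x'))$ is $O(\delta+\varrho)$-close to the identity in $C^1$, and it makes the boundary coincide with $\Pi$ near $P$. The new boundary lies between $\Pi$ and the old one. So for small $\varrho$, a segment that leaves $P$ strictly on the inner side of both planes stays in the domain.

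\emph{Step 1.} The billiard map of $\Om$ and its iterates are defined, with transversal reflections, for almost every inward unit vector on $\partial\Om$. The map preserves a finite measure with positive density \cite[Ch.\ 6]{CFS}. By Poincar\'e's recurrence theorem there is a billiard trajectory $P_0\dots P_r$ whose first and last segments make angles less than $\delta$ with the normals at $P_0$ and $P_r$. Flatten the boundary onto its tangent plane at each vertex. The trajectory persists, and nearby trajectories reflect on the same hyperplanes.

\emph{Step 2.} Fix $i<j$, and parametrize the nearby trajectories by $P_i$ and the direction leaving it. Once unfolded, the trajectory is a half-line from $P_i$. The equality $P_j=P_i$ forces it to pass, at a positive distance, through a fixed mirror image of $P_i$. This holds for at most one direction. Hence the closed condition $P_i=P_j$ has empty interior, and we may assume that all vertices are distinct. Flattening at $P_0$ and $P_r$ onto the hyperplanes orthogonal to the end segments, we obtain a channel.

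\emph{Step 3.} Any nearby broken line that reflects on $\Pi_1,\dots,\Pi_{r-1}$, with end points near $P_0$ and $P_r$, becomes a channel after a small rigid motion of the two end mirrors. Such a motion is induced by a diffeomorphism close to the identity. Since $\{\nabla b\ne0\}$ is dense, we may thus assume that $\nabla b(P_r)$ is not a multiple of the direction of the last segment. Now slide $P_r$ along this direction. The derivative of $L\nabla\bar b(0)=\int_0^L\nabla_y\beta(0,s)\dd s$ with respect to $L$ is $\nabla_y(b\circ\Gamma_r)(0,L)\ne0$. So an arbitrarily small slide gives an active channel.
\end{proof}

\subsection{Slow waves}
We show that a one-dimensional Schr\"odinger operator can imitate transport along a prescribed increasing path. Set $I:=[-2,R+2]$ and $I_0:=[-1,R+1]$. Let $\mathcal E$ be the space of smooth functions supported in $I_0$.

\begin{lemma}\label{lem:slow}
Let $Y\in C^\infty(I)$ with $Y'>0$, let $J$ be an open interval containing $Y(I)$, and let $B$ be Lipschitz on $J$. For large integers $\nu$ there are $q_\nu\in C_c^\infty(J;\RR)$, a linear isometry $W_\nu:L^2(I)\to L^2(J)$, and a linear map $S_\nu$ from $\mathcal E$ to the smooth functions supported in a compact subset of $J$, such that for $a\in\mathcal E$
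\begin{equation}\label{slow}
\|S_\nu a-W_\nu a\|+\|(-\partial_y^2+q_\nu)S_\nu a+iW_\nu a'\|+\|BW_\nu a-W_\nu((B\circ Y)a)\|\le\frac C\nu\|a\|_{C^2}.
\end{equation}
Moreover $\|S_\nu a\|_{H^2}\le C_\nu\|a\|_{C^2}$, and $W_\nu$ maps $C_c^\infty(-2,R+2)$ into $C_c^\infty(J)$.
\end{lemma}

\begin{proof}
Fix $\theta\in C_c^\infty(0,1)$, nonnegative and of integral one. Define $c>0$, $\sigma$ and $Y_\nu$ on $I$ by
\begin{gather*}
c(\tau)^2:=Y'(\tau)^2+\pi\sum_{-\nu\le k<\nu(R+1)}\nu^4\theta\big(\nu^4(\tau-k/\nu)\big),\\
\sigma(\tau):=\int_{-1}^\tau c^2,\qquad Y_\nu(\tau):=Y(-2)+\int_{-2}^\tau c .
\end{gather*}
Each bump adds $O(\nu^{-2})$ to $Y_\nu$, so $Y_\nu-Y=O(1/\nu)$. Each bump adds $\pi$ to $\sigma$. Hence on $I_0$, outside a set of measure $O(\nu^{-3})$, the function $e^{i\sigma}$ is a fixed smooth function times $(-1)^{\nu+1+\lfloor\nu\tau\rfloor}$. Therefore
\begin{equation}\label{osc}
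\sup_{\tau\in I_0}\Big|\int_{-1}^\tau e^{i\sigma}\Big|=O(1/\nu).
\end{equation}

Use the variable $y=Y_\nu(\tau)$, so that $\partial_\tau=c\,\partial_y$. Set $\phi:=c^{-1/2}e^{i\sigma/2}$ and $W_\nu a:=\phi a$, extended by zero. This is an isometry. The phase of $\phi$ has $y$-derivative $c/2$, so $\phi_{yy}=q_\nu\phi$ with the real function
\[
q_\nu:=c^{1/2}(c^{-1/2})_{yy}-c^2/4 .
\]
We extend $q_\nu$ from $Y_\nu(I)$ to an element of $C_c^\infty(J)$. With primes denoting $\partial_\tau$, we get
\begin{equation}\label{conj}
(-\partial_y^2+q_\nu)(\phi a)=-\phi a_{yy}-2\phi_ya_y=\phi\,\big(-ia'-(c^{-2}a')'\big).
\end{equation}

For $a\in\mathcal E$, introduce the corrector
\[
\tilde a(\tau):=-e^{-i\sigma(\tau)}\int_{-2}^\tau a'e^{i\sigma}.
\]
It vanishes for $\tau\le-1$. By \eqref{osc} and an integration by parts, $\|\tilde a\|_\infty\le C\nu^{-1}\|a\|_{C^2}$. Since $c^{-2}(a+\tilde a)'=-i\tilde a$, formula \eqref{conj} gives exactly
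\[
(-\partial_y^2+q_\nu)\big(\phi(a+\tilde a)\big)=-i\phi a' .
\]
Set $S_\nu a:=W_\nu(a+\chi\tilde a)$, where $\chi$ is a fixed smooth function equal to $1$ on $[-2,R+1]$ and to $0$ near $R+2$. On $[R+1,R+2]$ we have $a=0$, $c=Y'$ and $\tilde a'=-ic^2\tilde a$. So the cut-off adds an error $O(\|\tilde a\|_\infty)$, uniformly in $\nu$. This bounds the first two terms of \eqref{slow}. The third is bounded using $Y_\nu-Y=O(1/\nu)$. The last assertions are clear from the formulas.
\end{proof}

\subsection{The transverse equation}
Consider an active channel. After an orthogonal change of $y=(y_1,y'')$, the function $B(y_1):=\bar b(y_1,0)$ satisfies $B'>0$ on some interval $[0,\delta_0]$ with $[0,\delta_0]\times\{0\}\subset D$. Set $D_+:=D\cap\{y_1>0\}$.

\begin{lemma}\label{lem:trans}
Let $G\in C(\cP_R;\CC)$ and $\eps_1>0$. There are $q\in C_c^\infty(D_+;\RR)$, $p\in C_c^\infty(D_+)$ and functions $f_u(t,y)$, indexed by $u\in L^2(0,R)$ with $\|u\|_2\le R$, with the following properties. The $f_u$ are smooth in $y$, supported in a fixed compact subset of $D_+$, and bounded in $H^1(0,R;H^2(D))$. The value $f_u(0)$ does not depend on $u$. For all $(T,u)\in\cP_R$,
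\begin{equation}\label{trans}
\|p\|\int_0^R\|(i\partial_t+\Delta_y-q-u\bar b)f_u\|\dd t\le\eps_1,\qquad|\la f_u(T),p\ra-G(T,u)|\le\eps_1 .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: sums of phases.} The horizon $T$ and the moments $x_l:=\int_0^Tt^lu\dd t$ are continuous on $\cP_R$ and separate its points. By the Stone--Weierstrass theorem, $G$ is within $\eps_1/4$ of a function
\[
e^{-iB(0)x_0}\sum_{|\gamma|\le m}\varphi_\gamma(T)x^\gamma,\qquad x=(x_0,\dots,x_d),\quad d\ge1,
\]
with polynomials $\varphi_\gamma$. Let $N$ be the number of multi-indices with $|\gamma|\le m$. Identify $z\in\RR^{d+1}$ with the polynomial $z(\tau)=\sum_lz_l\tau^l$. For $j=1,\dots,N$, the set of $z$ such that $z'>0$ and $j<z<j+1$ on $I$ is open and nonempty. We can pick $z^{(j)}$ in the $j$th set so that the matrix $((z^{(j)})^\gamma)_{j,\gamma}$ is invertible, since its determinant is a nonzero polynomial. By Taylor's formula there are then constants $c_{\gamma,j}$ with
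\[
\sum_jc_{\gamma,j}\,e^{-i\kappa z^{(j)}\cdot x}=\kappa^{|\gamma|}x^\gamma+O(\kappa^{m+1})\qquad\text{as }\kappa\downarrow0,
\]
uniformly on $\cP_R$. So for small $\kappa$, $G$ is within $\eps_1/2$ of
\begin{equation}\label{phases}
\sum_{j=1}^N\varphi_j(T)\exp\Big(-i\int_0^Tg_ju\dd t\Big),\qquad g_j:=B(0)+\kappa z^{(j)},
\end{equation}
for some $\varphi_j$, which we may take in $C_c^\infty(-2,R+2)$. For small $\kappa$ we can also write $g_j=B\circ Y_j$ on $I$, where $Y_j'>0$ and the $Y_j(I)$ are disjoint compact subsets of $(0,\delta_0)$. Choose disjoint open intervals $J_j\subset(0,\delta_0)$ containing them.

\emph{Step 2: transport.} Let $\vartheta\in C_c^\infty(-1,1)$ be nonnegative and of integral one. Set
\[
a_j(t,\tau):=\vartheta(\tau-t)\exp\Big(-i\int_0^tu(t')g_j(\tau-t+t')\dd t'\Big).
\]
Then $a_j(t)\in\mathcal E$, $a_j(0)=\vartheta$, and $i\partial_ta_j=-i\partial_\tau a_j+ug_ja_j$. The $a_j$ are bounded in $H^1(0,R;C^2(I))$, uniformly in $u$. If the support of $\vartheta$ is close enough to $0$, then $\sum_j\int a_j(T,\tau)\varphi_j(\tau)\dd\tau$ is within $\eps_1/4$ of \eqref{phases} on $\cP_R$. We fix such a $\vartheta$.

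\emph{Step 3: the packets.} Apply Lemma \ref{lem:slow} to each pair $(Y_j,J_j)$, and write $q_{\nu,j}$, $W_{\nu,j}$, $S_{\nu,j}$ for the resulting objects. If $n=2$, set $\omega:=1$ and $q'':=0$. If $n\ge3$, choose smooth real functions $\omega(y'')$ and $q''(y'')$ such that $\|\omega\|=1$, $\omega$ is supported in $\{|y''|\le1/\nu\}$, and $\|(-\Delta+q'')\omega\|\le1/\nu$. For large $\lambda$, a normalized cut-off of $e^{-\lambda|y''|^2/2}$ and $q''=\lambda^2|y''|^2-(n-2)\lambda$ will do. Set
\[
f_u:=\omega(y'')\sum_j(S_{\nu,j}a_j)(y_1),\qquad p:=\omega(y'')\sum_j(W_{\nu,j}\overline{\varphi_j})(y_1).
\]
Take $q\in C_c^\infty(D_+;\RR)$ equal to $q''(y'')+\sum_jq_{\nu,j}(y_1)$ on a compact set containing the supports of all $f_u(t)$.

The norm $\|p\|$ does not depend on $\nu$, and $\bar b-B=O(1/\nu)$ on the support of $f_u$. By \eqref{slow} and the transport equation, the integral in \eqref{trans} is $O(1/\nu)$. Also $\la f_u(T),p\ra=\sum_j\int a_j(T)\varphi_j\dd\tau+O(1/\nu)$. Both estimates are uniform on $\cP_R$, so it suffices to fix a large $\nu$.
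\end{proof}

\subsection{Lifting to the domain}

\begin{proposition}\label{prop:lift}
Let $\Phi\in\cD$ be smooth, let $\Om=\Phi(\Om_0)$ have an active channel, and let $\psi\in C_c^\infty(\Om_0)$. Given $R$, $G$ and $\eps$, there are $(\Phi_K,\psi_K)\in\cO(R,G,\eps)$, defined for large $K$, such that $\psi_K\to\psi$ in $H^1_0(\Om_0)$ and $\Phi_K-\Phi\to0$ uniformly with all derivatives. The same broken line is an active channel of $\Phi_K(\Om_0)$.
\end{proposition}

\begin{proof}
We choose successively a small $\eps_1$, a small $\eta$, a large integer $M$ and a large integer $K$. Let $q$, $p$, $f_u$ be given by Lemma \ref{lem:trans}. By Fej\'er's theorem there are $m_0$ and smooth functions $\beta_m=\beta_{-m}$ such that
\begin{equation}\label{fejer}
\Big|\beta(y,s)-\bar b(y)-\sum_{m=1}^{m_0}2\beta_m(y)\cos\frac{m\pi s}L\Big|\le\eta\quad\text{on }D\times(0,L).
\end{equation}
Below, mode indices stay within $M+m_0$ of $K$. Estimates as $K\to\infty$ may depend on $\eps_1$, $\eta$ and $M$, but they are uniform in the control and in time.

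\emph{Step 1: the domain.} Set
\[
\lambda_k:=\Big(\frac{k\pi}L\Big)^2,\qquad\ell(y):=L\Big(1+\frac{q(y)}{\lambda_K}\Big)^{-1/2},\qquad e_k(y,s):=\sqrt{\frac2L}\,\sin\frac{k\pi s}{\ell(y)} .
\]
The function $\ell-L$ has compact support in $D_+$, and it is $O(K^{-2})$ with all its derivatives. In the coordinates given by $\Gamma_r$, define
\[
\Theta_K(y,s):=\big(y,\ s+\chi(s-L)(\ell(y)-L)\big),
\]
where $\chi$ is a fixed cut-off function with small support, equal to $1$ near $0$. Set $\Phi_K:=\Theta_K\circ\Phi$ and $\Om_K:=\Theta_K(\Om)$. This moves the last mirror to $s=\ell(y)$ and changes nothing near the broken line, which remains an active channel. From now on $A$ and $U_u$ refer to $\Om_K$, and the piece $Z_r$, on which $\beta=b\circ\Gamma_r$, ends at $s=\ell(y)$.

For fixed $y$ the $e_k$ are orthogonal on $(0,\ell(y))$, with squared norm $\ell(y)/L\le2$. We have $(k\pi/\ell)^2=\lambda_k+q+O(1/K)$, and $\nabla_ye_k$ and $\Delta_ye_k$ are $O(1/K)$. Hence, for $h\in C_c^\infty(D)$,
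\begin{equation}\label{adiab}
\big\|\Delta(he_k)-\big((\Delta_y-q-\lambda_k)h\big)e_k\big\|=O(1/K)\,\|h\|_{H^1}.
\end{equation}

\emph{Step 2: folding.} For a function $X$ on $\{y\in D,\ 0<s<\ell(y)\}$, set
\[
EX:=\sum_{j=1}^r(-1)^j(X\mathbf 1_{Z_j})\circ\Gamma_j^{-1}.
\]
Then $\|EX\|\le\sqrt r\,\|X\|$ and $bEX=E(\beta X)$. Let $X=he_k$ with $h\in C_c^\infty(D)$. Each term of $EX$ is smooth up to the boundary of $\Om_K$. Near $P_j$, for $0<j<r$, we have $EX=\pm(\tilde X-\tilde X\circ\Sigma_j)$ with $\tilde X=X\circ\Gamma_j^{-1}$, and this vanishes on $\Pi_j$. Also $X=0$ for $s=0$ and $s=\ell(y)$. So $EX\in\dom(A)$ and $AEX=-E\Delta X$.

We claim that, uniformly for $h,h'$ in a compact subset of $L^2(D)$,
\begin{equation}\label{iso}
\la E(he_k),E(h'e_l)\ra=\delta_{kl}\la h,h'\ra+o(1)\qquad\text{as }K\to\infty .
\end{equation}
Replacing $\ell$ by $L$ changes the left-hand side by $O(1/K)$. The products of a tube with itself then add up to $\delta_{kl}\la h,h'\ra$. Two different tubes that meet have nonparallel directions $\xi$ and $\xi'$. Their contribution is a bounded combination of Fourier transforms of fixed $L^1$ functions at the points $K\pi(\pm\xi\pm\xi')/L$, so it tends to zero. The uniformity follows from the bound on $E$.

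\emph{Step 3: an approximate solution.} A control may resonate with a given longitudinal mode. We therefore spread the packet over $M$ modes. With sums over $K<k\le K+M$ and $0<|m|\le m_0$, set
\begin{gather*}
\Xi(t):=M^{-1/2}\sum_ke^{-i\lambda_kt}e_k,\qquad\Xi_m(t):=M^{-1/2}\sum_k\theta_{k,m}(t)e^{-i\lambda_{k+m}t}e_{k+m},\\
\theta_{k,m}(t):=-i\int_0^tu(t')e^{i(\lambda_{k+m}-\lambda_k)t'}\dd t',\qquad X_u:=f_u\,\Xi+\sum_m\beta_mf_u\,\Xi_m .
\end{gather*}
For fixed $m$, the numbers $\lambda_{k+m}-\lambda_k$ form an arithmetic progression in $k$, with step $2m\pi^2/L^2$. Bessel's inequality, applied on each period, bounds $\sum_k|\theta_{k,m}(t)|^2$ independently of $K$, $M$, $t$ and $u$. Thus
\begin{equation}\label{bessel}
\int_0^{\ell(y)}|\Xi|^2\dd s\le2,\qquad\int_0^{\ell(y)}|\Xi_m|^2\dd s\le\frac{C}{M}.
\end{equation}
By \eqref{fejer} and the identity $2\cos(m\pi s/\ell)e_k=e_{k+m}+e_{k-m}$, we have for large $K$
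\[
\beta e_k=\bar be_k+\sum_m\beta_me_{k+m}+\rho e_k,\qquad|\rho|\le2\eta,
\]
with $\rho$ independent of $k$. When we apply $i\partial_t+\Delta-u\beta$ to $X_u$, the terms containing $\dot\theta_{k,m}$ cancel the terms with $\beta_m$ that come from $u\beta f_u\Xi$. With \eqref{adiab} we get
\begin{align*}
(i\partial_t+\Delta-u\beta)X_u={}&\big((i\partial_t+\Delta_y-q-u\bar b)f_u\big)\,\Xi-u\rho f_u\Xi\\
&+\sum_m\big((i\partial_t+\Delta_y-q-u\beta)(\beta_mf_u)\big)\,\Xi_m+O(1/K)
\end{align*}
in $L^1(0,R;L^2)$.

The function $X^0:=X_u(0)=f_u(0)\Xi(0)$ does not depend on $u$, and the set of all $f_u(t)$ is relatively compact in $L^2(D)$. Apply Lemma \ref{lem:basic}(iii) to $EX_u$, and use \eqref{trans}, \eqref{iso} and \eqref{bessel}. Setting $\zeta(t):=M^{-1}\sum_ke^{-i\lambda_kt}$, we obtain, for $(T,u)\in\cP_R$ and $t\in[0,R]$,
\begin{multline}\label{signal}
\big|\la U_u(T)EX^0,E(p\,\Xi(t))\ra-\zeta(T-t)G(T,u)\big|\\
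\le(2r+1)\eps_1+C_1\eta+C_2M^{-1/2}+o(1).
\end{multline}
Here $C_1$ is independent of $\eta$, $M$, $K$, and $C_2$ is independent of $M$, $K$. We fix $\eps_1$, $\eta$ and $M$ so that the right-hand side is less than $\eps/2$ for large $K$.

\emph{Step 4: the initial state.} For large $K$, the function $\Psi_0=\psi\circ\Phi^{-1}$ belongs to $C_c^\infty(\Om_K)$. Set
\[
\Psi_0^K:=\Psi_0+K^{-3/2}EX^0,\qquad\psi_K:=\Psi_0^K\circ\Phi_K,\qquad p_K(t):=K^{3/2}E(p\,\Xi(t)).
\]
Since $\|EX^0\|_{H^1}=O(K)$, we have $\psi_K\to\psi$ in $H^1_0(\Om_0)$. By Lemma \ref{lem:basic}(i), $\|AU_u(T)\Psi_0\|=O(1)$. By \eqref{adiab}, $\|(A-\lambda_k)E(pe_k)\|=O(1)$. Hence $\lambda_k\la U_u(T)\Psi_0,E(pe_k)\ra=O(1)$, and so
\[
\la U_u(T)\Psi_0,p_K(t)\ra=O(K^{-1/2}).
\]
Together with \eqref{signal}, this gives for large $K$
\[
|\la U_u(T)\Psi_0^K,p_K(t)\ra-\zeta(T-t)G(T,u)|<\eps .
\]
Since $\zeta(0)=1$ and $|\zeta|\le1$, both inequalities in \eqref{defO} follow.
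\end{proof}

\section{The end-point map on generic domains}\label{sec:gen}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $n\ge2$, and let $b\in C^\infty(\RR^n;\RR)$ be constant on no nonempty open set. There is a dense $G_\delta$ subset $\cG$ of $\cX$ such that, for each $(\Phi,\psi)\in\cG$, the solutions of \eqref{state} with $\Om=\Phi(\Om_0)$ and $\Psi_0=\psi\circ\Phi^{-1}$ have the following properties.

{\rm(i)} For every $T>0$, every weakly compact $\mathcal K\subset L^2(0,T)$, every weakly continuous $G:\mathcal K\to\CC$ and every $\eps>0$, there is $p\in V$ with
\[
\sup_{u\in\mathcal K}|\la\Psi(T;u),p\ra-G(u)|<\eps .
\]

{\rm(ii)} The family $(\Psi(T;u))_{(T,u)\in\cP}$ is linearly independent.

\noindent Moreover, the pairs in $\cG$ with $\Phi$ of class $C^\infty$ are dense in $\cX$.
\end{theorem}

\begin{proof}
Each open set $\cO(R,G,\eps)$ is dense, by Lemma \ref{lem:channel} and Proposition \ref{prop:lift}. Let $\cO_1,\cO_2,\dots$ list these sets as $R$ and $1/\eps$ range over the positive integers and $G$ ranges over a countable dense subset of $C(\cP_R;\CC)$. By Baire's theorem $\cG:=\bigcap_j\cO_j$ is a dense $G_\delta$. It is contained in every set $\cO(R,G,\eps)$.

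(i) For large $R$, the set $\{T\}\times\mathcal K$ is closed in $\cP_R$. Extend $G$ to $\cP_R$ by Tietze's theorem. Then use the first inequality in \eqref{defO} and the density of $V$ in $H$.

(ii) Let $\sum_{j=1}^Nc_j\Psi(T_j;u_j)=0$, with distinct $(T_j,u_j)\in\cP_R$. Choose $G$ equal to $1$ at $(T_1,u_1)$ and to $0$ at the other points. Taking the product with $p(T_1)$ and using \eqref{defO}, we get $|c_1|\le\eps\sum_j|c_j|$ for every $\eps>0$. So $c_1=0$, and likewise every $c_j=0$.

Finally, take any open ball in $\cX$. By Lemma \ref{lem:channel} it contains a pair $(\Phi^0,\psi^0)$ with $\Phi^0$ smooth and with an active channel. We apply Proposition \ref{prop:lift} repeatedly, each time after replacing the second component by a nearby element of $C_c^\infty(\Om_0)$. This gives nested closed balls inside the given ball, with radii tending to zero, the $j$th one lying in $\cO_j$. Their centers $(\Phi^j,\psi^j)$ keep the active channel and satisfy $\|\Phi^j-\Phi^{j-1}\|_{C^j}\le2^{-j}$. The limit of the centers lies in $\cG$, and its first component is $C^\infty$.
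\end{proof}

\section{The end-point map on boxes}\label{sec:box}

\subsection{Statement of the hypotheses}
Here no genericity is involved. We assume that
\begin{equation}\label{box}
\Om=(0,L_1)\times\dots\times(0,L_n),\qquad n\ge2,\qquad L_1^2/L_2^2\notin\mathbb Q .
\end{equation}
Extend $\Psi_0$ oddly and $b$ evenly in each variable, with periods $2L_j$. For $k\in\ZZ^n$, let $\psi_k$ and $b_k$ be their Fourier coefficients on $\exp(i\pi\sum_jk_jx_j/L_j)$. Fix $\mu>1$ and set
\[
(k|m):=\pi^2\sum_j\frac{k_jm_j}{L_j^2},\qquad\lambda_k:=(k|k),\qquad w_k:=\prod_j(1+|k_j|)^{-\mu}.
\]
We call $k$ \emph{odd} if all its coordinates are odd. We assume that, for some constants $c,C>0$,
\begin{equation}\label{hypbox}
\left\{\begin{array}{ll}
{\rm(i)}&|\psi_k|\le Cw_k\text{ for all }k,\text{ and }|\psi_k|\ge cw_k\text{ for odd }k;\\[1mm]
{\rm(ii)}&b_k/w_k\to0\text{ as }|k|\to\infty;\\[1mm]
{\rm(iii)}&\text{there are infinitely many pairwise nonparallel }m\in\ZZ^n\text{ with}\\
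&m_1m_2\ne0\ \text{ and }\ 0<\sum_{k\in\RR m,\ k\ne0}|b_k|\le C|b_m| .
\end{array}\right.
\end{equation}

\begin{example}\label{ex}
Let $\Psi_0=\prod_jx_j(L_j-x_j)$ and $b=\Psi_0^2$. As in \cite{ABK}, both $b$ and $\nabla b$ vanish on $\partial\Om$. The $k$th sine coefficient of $x(L-x)$ is $8L^2/(\pi k)^3$ for odd $k$ and zero otherwise. For $k\ge1$, the $k$th cosine coefficient of $x^2(L-x)^2$ is $-48L^4/(\pi k)^4$ for even $k$ and zero otherwise. So \eqref{hypbox} holds with $\mu=3$ and $m=(2,2l,0,\dots,0)$, $l\ge1$.
\end{example}

\subsection{High frequency expansion}
Subtracting a constant from $b$ only multiplies the state by a phase. So in this subsection we assume that $b_0=0$. Let $c_k(T,u)$ be $e^{i\lambda_kT}$ times the $k$th Fourier coefficient of $\Psi(T;u)$, and set $\mathcal Fu(\omega):=\int_0^Tu(t)e^{i\omega t}\dd t$.

\begin{lemma}\label{lem:born}
Let $\mathcal N$ be $\{0\}$ or a line $\RR m$ with $m\in\ZZ^n$ and $m_1m_2\ne0$, and set $\beta:=\sum_{l\in\mathcal N}|b_l|$. Let $k$ run through a sequence along which $|(k|l)|\to\infty$ for every $l\in\ZZ^n\setminus\mathcal N$. Then
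\[
\limsup\frac1{w_k}\Big|c_k(T,u)-\psi_k+i\sum_{l\in\mathcal N}b_l\,\psi_{k-l}\,\mathcal Fu(\lambda_k-\lambda_{k-l})\Big|\le C_u\beta^2,
\]
where $C_u$ depends neither on $\mathcal N$ nor on the sequence.
\end{lemma}

\begin{proof}
Write $k^{(j)}:=k-l^{(1)}-\dots-l^{(j)}$. Iterating Duhamel's formula gives
\[
c_k=\sum_{r\ge0}(-i)^r\sum_{l^{(1)},\dots,l^{(r)}}\psi_{k^{(r)}}\int_{T>t_1>\dots>t_r>0}\ \prod_{j=1}^rb_{l^{(j)}}u(t_j)e^{i(\lambda_{k^{(j-1)}}-\lambda_{k^{(j)}})t_j}\dd t .
\]
Since $\mu>1$, we have $\sum_lw_lw_{k-l}\le C'w_k$. With \eqref{hypbox}(ii), this shows that
\begin{equation}\label{tight}
\sup_k\sum_{|l|\ge N}|b_l|\frac{w_{k-l}}{w_k}\quad\text{is finite for $N=0$ and tends to $0$ as $N\to\infty$.}
\end{equation}
Also, the integral of $\prod_j|u(t_j)|$ over the simplex is $\|u\|_1^r/r!$. So the series for $c_k/w_k$ converges absolutely and uniformly in $k$, and we may pass to the upper limit term by term.

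No coordinate vector lies in $\mathcal N$, so all $|k_j|\to\infty$, and $w_{k-l}/w_k\to1$ for each fixed $l$. If some $l^{(j)}\notin\mathcal N$, the $j$th frequency is $2(k|l^{(j)})+O(1)$. The corresponding term of $c_k/w_k$ then tends to zero, by the Riemann--Lebesgue lemma in $\RR^r$. The remaining terms with $r\ge2$ contribute at most $C\sum_{r\ge2}(\beta\|u\|_1)^r/r!$. The result follows since $\beta\le\sum_l|b_l|<\infty$.
\end{proof}

\subsection{Injectivity}

\begin{theorem}\label{thm:box}
Let \eqref{box} and \eqref{hypbox} hold. If $(T,u)$ and $(T',v)$ belong to $\cP$ and $\Psi(T;u)=\gamma\Psi(T';v)$ for some $\gamma\in\CC$, then $T=T'$ and $u=v$ a.e.
\end{theorem}

\begin{proof}
Changing $\gamma$, we may assume that $b_0=0$. For all $k$ we have
\[
c_k(T,u)=\gamma e^{i\lambda_k(T-T')}c_k(T',v).
\]

\emph{Step 1: the horizon.} Choose $\xi\in\RR^n$ with $(\xi|l)\ne0$ for all nonzero $l\in\ZZ^n$, and odd vectors $k^\nu$ with $k^\nu/\nu\to\xi$. Lemma \ref{lem:born} with $\mathcal N=\{0\}$ and the lower bound in \eqref{hypbox}(i) give $\gamma e^{i\lambda_k(T-T')}\to1$ along $k=k^\nu$. The same holds after adding $2$ or $4$ to the $j$th coordinate of $k^\nu$. The second difference of these three values of $\lambda_k$ is $8\pi^2/L_j^2$. Hence $8\pi^2(T-T')/L_j^2\in2\pi\ZZ$ for $j=1,2$. By \eqref{box} we get $T=T'$, and then $\gamma=1$.

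\emph{Step 2: resonant sequences.} Fix $\omega\in\RR$ and a vector $m$ as in \eqref{hypbox}(iii). Choose now $\xi$ with $(\xi|m)=0$ and $(\xi|l)\ne0$ for all $l\in\ZZ^n\setminus\RR m$. This is possible, since only countably many proper subspaces of a hyperplane are excluded.

For $t>0$, pick $k(t)\in\ZZ^n$ within a bounded distance of $t\xi$, with $k(t)-m$ odd. Then $\lambda_{k(t)}-\lambda_{k(t)-m}=2(k(t)|m)-\lambda_m$ is bounded in $t$. The group $\{2(l|m);\ l\in2\ZZ^n\}$ is dense in $\RR$, by \eqref{box} and because $m_1m_2\ne0$. So for each $\nu$ there is a finite set $F_\nu\subset2\ZZ^n$ such that, for every $t$, some $k\in k(t)+F_\nu$ satisfies $|\lambda_k-\lambda_{k-m}-\omega|<1/\nu$. Take $t=\nu(1+\max_{l\in F_\nu}|l|)$, so that $k/t\to\xi$. We obtain a sequence along which
\[
k-m\text{ is odd},\qquad\lambda_k-\lambda_{k-m}\to\omega,\qquad|(k|l)|\to\infty\ \text{ for }l\in\ZZ^n\setminus\RR m .
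\]

\emph{Step 3: the control.} Write $m=j_0m^0$ with $m^0$ primitive and $j_0\ge1$. For $l=jm^0$ we have, along this sequence,
\[
\lambda_k-\lambda_{k-l}\to j\big(\omega/j_0+(j_0-j)\lambda_{m^0}\big).
\]
For $j\notin\{0,j_0\}$, the modulus of this limit is at least $\lambda_{m^0}-|\omega|$. Apply Lemma \ref{lem:born} to $u$ and to $v$, with $\mathcal N=\RR m$. Subtract the two expansions and isolate the term $l=m$. Using \eqref{tight} and \eqref{hypbox}(i), we get
\[
c\,|b_m|\,|\mathcal F(u-v)(\omega)|\le C\beta\sup_{|\omega'|\ge\lambda_{m^0}-|\omega|}|\mathcal F(u-v)(\omega')|+(C_u+C_v)\beta^2 .
\]
Now let $m$ run through the vectors in \eqref{hypbox}(iii). They are pairwise nonparallel, so $\lambda_{m^0}\to\infty$. Moreover $0<\beta\le C|b_m|\to0$. Dividing by $|b_m|$ and using the Riemann--Lebesgue lemma, we find $\mathcal F(u-v)(\omega)=0$. As $\omega$ is arbitrary, $u=v$.
\end{proof}

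\begin{remark}
Conditions on both the domain and the initial state are needed. On a square the free evolution is periodic. If $\Psi_0$ is an eigenfunction of $A$, the zero control only changes its phase.
\end{remark}

\section{Application to optimal control}\label{sec:appl}

\begin{corollary}\label{cor:all}
Let the data be those of a pair in the set $\cG$ of Theorem \ref{thm:main}, or let them satisfy \eqref{box} and \eqref{hypbox}. Let $T>0$ and $\uh\in\Uad$. Then $(T,\uh)$ is the only element of $\cP$ that steers $\Psi_0$ to a multiple of $\Psi(T;\uh)$. In particular, $\uh$ is the unique time-optimal control to $\Psi(T;\uh)$. It is also the unique solution of \eqref{P} for $\alpha=0$, $\Psi_d=0$ and $\Psi_{dT}=\Psi(T;\uh)$.
\end{corollary}

\begin{proof}
The first assertion follows from Theorem \ref{thm:main}(ii) or Theorem \ref{thm:box}. For the last one, note that the running cost does not depend on $u$ when $\alpha=0$ and $\Psi_d=0$.
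\end{proof}

Thus, for the single system of Example \ref{ex}, take any partition of $(0,T)$ into three measurable sets. Some unique optimal control equals $u_m$ on the first set, equals $u_M$ on the second, and lies strictly between the bounds on the third. The finite structure hypothesis of \cite{ABK} therefore does not follow from optimality, even for polynomial $b$ and $\Psi_0$ and a purely terminal cost.

Following \cite{ABK}, we call $\uh\in\Uad$ a \emph{strong solution} if it minimizes $F$ among the admissible controls whose states are close to its own in $C([0,T];H)$.

\begin{corollary}\label{cor:land}
Let the data be those of a pair in the set $\cG$ of Theorem \ref{thm:main}. Fix $T>0$, $\alpha\in\RR$ and $\Psi_d\in L^2(0,T;H)$.

{\rm(i)} Let $G:\Uad\to\RR$ be weakly continuous, and let $\eps>0$. For $\Psi_{dT}$ in a nonempty open subset of $V$, there is a constant $c$ such that $|F-G-c|<\eps$ on $\Uad$.

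{\rm(ii)} Let $N\ge1$. For $\Psi_{dT}$ in a nonempty open subset of $V$, problem \eqref{P} has at least $N$ strong solutions with pairwise distinct costs.
\end{corollary}

\begin{proof}
(i) The norm of the state is conserved. So, up to a constant, $F(u)=F_0(u)-\Re\la\Psi(T;u),\Psi_{dT}\ra$, where $F_0$ is weakly continuous and does not depend on $\Psi_{dT}$. Apply Theorem \ref{thm:main}(i) to $F_0-G$.

(ii) Let $d$ be a metric for the weak topology of $\Uad$. Choose $u_1,\dots,u_N\in\Uad$ and $\varrho>0$ such that the closed balls of radius $\varrho$ around them are disjoint. Apply (i) with $\eps=1/2$ and
\[
G(u):=\min\Big\{N+1,\ \min_j\big(j+(N+1)\,d(u,u_j)/\varrho\big)\Big\}.
\]
The minimum of $F-c$ over the $j$th ball lies in $(j-\frac12,j+\frac12)$, so it is attained at a distance less than $\varrho$ from $u_j$. The map $u\mapsto\Psi(\cdot\,;u)$ is a continuous injection of the compact space $\Uad$ into $C([0,T];H)$, hence a homeomorphism onto its image. These $N$ minimizers are therefore strong solutions.
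\end{proof}

\begin{remark}
The targets in Corollary \ref{cor:land} may have a very large norm. If $\alpha=0$ and $\Psi_d=0$, normalizing $\Psi_{dT}$ changes $F$ by an increasing affine map, so (ii) also holds with unit targets.
\end{remark}

\section{Existence of singular arcs}\label{sec:sing}

The singular arcs given by Corollary \ref{cor:all} have a zero costate. We now construct singular arcs that persist under perturbation of the data. This section does not use Sections \ref{sec:probe}--\ref{sec:appl}.

\subsection{Statement of the problem}
Let $n\ge1$ and $T>0$. Fix a control $\uh$ and its state $\Psih$, and assume that
\begin{equation}\label{hyps}
\left\{\begin{array}{ll}
{\rm(i)}&\partial\Om\text{ is }C^2,\quad b\in C^3(\bar\Om),\quad\nabla b=0\text{ on }\partial\Om;\\[1mm]
{\rm(ii)}&u_m+\delta\le\uh\le u_M-\delta\text{ a.e., for some }\delta>0;\\[1mm]
{\rm(iii)}&\Psih(0)\in V\quad\text{and}\quad\kappa:=\min_{[0,T]}\|b\Psih(t)\|^2>0.
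\end{array}\right.
\end{equation}
The inequality $\kappa>0$ is automatic if $b\ne0$ a.e.\ and $\Psih(0)\ne0$. We write $\Psi_d=\Psih+\rho$ and regard
\[
\mathbf d:=(\alpha,\Psi_0,\Psi_{dT},\rho)\in\RR\times V\times V\times C^1([0,T];V)
\]
as the data of \eqref{P}. The reference data are $\hat{\mathbf d}:=(0,\Psih(0),\Psih(T),0)$.

Let $u$ be a solution of \eqref{P}, with state $\Psi$, and set $e:=\Psi-\Psi_d$. The costate and the switching function are defined by
\[
\dot p=-i(A+ub)p-e,\qquad p(T)=\Psi(T)-\Psi_{dT},\qquad\Lambda:=\alpha+\Re\la p,-ib\Psi\ra .
\]
We have $DF(u)v=\int_0^T\Lambda v\dd t$, see \cite[Section 4]{ABK}. Hence
\begin{equation}\label{pmp}
u=u_m\ \text{ a.e.\ on }\{\Lambda>0\},\qquad u=u_M\ \text{ a.e.\ on }\{\Lambda<0\}.
\end{equation}

\subsection{Derivatives of the switching function}

\begin{lemma}\label{lem:switch}
Let \eqref{hyps} hold, and let $\eps>0$. For $\mathbf d$ close enough to $\hat{\mathbf d}$, every solution of \eqref{P} satisfies $\Lambda\in W^{2,\infty}(0,T)$ and
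\[
|\dot\Lambda|\le\eps,\qquad\big|\ddot\Lambda+(u-\uh)\|b\Psih\|^2\big|\le\eps\quad\text{a.e.}
\]
\end{lemma}

\begin{proof}
Set $z:=\Psi-\Psih$. We first show that $z$ and $p$ tend to zero in $C([0,T];V)$ as $\mathbf d\to\hat{\mathbf d}$, uniformly over the solutions. Take a sequence of data tending to $\hat{\mathbf d}$, with corresponding solutions. Along a subsequence the controls converge weakly, so the states converge in $C([0,T];V)$ by Lemma \ref{lem:basic}(ii). The optimal costs are at most the costs of $\uh$, which tend to zero. Hence the limit of the states is $\Psih$. The claim for $p$ follows from the costate equation and Gronwall's lemma in $V$.

Let $M_1:=[A,b]=-2\nabla b\cdot\nabla-\Delta b$, so that $[b,M_1]=2|\nabla b|^2$. By \eqref{hyps}(i), $M_1$ is skew-symmetric on $H^1(\Om)$ and maps $\dom(A)=H^2(\Om)\cap V$ into $V$. The commutators $N_j:=[\partial_j,M_1]$ are bounded from $V$ to $H$. So for $\phi,\psi\in\dom(A)$,
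\[
Q(\phi,\psi):=\Im\big(\la A\phi,M_1\psi\ra+\la M_1\phi,A\psi\ra\big)=\Im\sum_j\big(\la\partial_j\phi,N_j\psi\ra+\la N_j\phi,\partial_j\psi\ra\big),
\]
and $Q$ extends continuously to $V\times V$. Using $\dot z=-i(A+ub)z-i(u-\uh)b\Psih$, we obtain
\begin{align*}
\dot\Lambda&=\Re\la p,M_1\Psi\ra+\Re\la z,ib\Psi\ra-\Re\la\rho,ib\Psi\ra,\\
\tfrac{\rm d}{{\rm d}t}\Re\la p,M_1\Psi\ra&=Q(p,\Psi)+2u\,\Re\la p,i|\nabla b|^2\Psi\ra-\Re\la e,M_1\Psi\ra,\\
\tfrac{\rm d}{{\rm d}t}\Re\la z,ib\Psi\ra&=-\Re\la z,M_1\Psi\ra-(u-\uh)\Re\la b\Psih,b\Psi\ra .
\end{align*}
These are direct computations when the initial values, final values and source terms of the equations for $\Psi$, $p$ and $z$ take values in $\dom(A)$. In integrated form they extend to data in $V$ by density, the source terms being treated as independent data.

Finally $\dot\Psi$ is bounded in $L^\infty(0,T;V')$, so $\la\rho,ib\Psi\ra$ and its derivative are $O(\|\rho\|_{C^1([0,T];V)})$. Thus $\dot\Lambda$ and $\ddot\Lambda+(u-\uh)\|b\Psih\|^2$ tend to zero in $L^\infty(0,T)$ as $\mathbf d\to\hat{\mathbf d}$.
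\end{proof}

\subsection{Structure of the solutions}

\begin{theorem}\label{thm:sing}
Let \eqref{hyps} hold, and let $0<\theta<T/2$ and $0<\eta\le\delta/2$. There is a neighborhood of $\hat{\mathbf d}$ such that, for all data in it, every solution $u$ of \eqref{P} has the following structure, for some $t_1\in[0,\theta)$ and $t_2\in(T-\theta,T]$.

{\rm(i)} The interval $(t_1,t_2)$ is a singular arc. On it, $\Lambda=0$ and $|u-\uh|\le\eta$ a.e.

{\rm(ii)} On each of the possibly empty intervals $[0,t_1)$ and $(t_2,T]$, the function $\Lambda$ does not vanish, and $u$ is a.e.\ equal to one of the two bounds.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:switch} with $\eps<\min(\kappa\eta,\kappa\delta\theta/4)$. By \eqref{pmp} and \eqref{hyps}, we have $\ddot\Lambda\ge\kappa\delta/2$ a.e.\ on $\{\Lambda>0\}$, and $\ddot\Lambda\le-\kappa\delta/2$ a.e.\ on $\{\Lambda<0\}$. So $|\Lambda|$ is convex on each connected component of $\{\Lambda\ne0\}$. Since $|\dot\Lambda|\le\eps$, each component has length at most $4\eps/(\kappa\delta)<\theta$.

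A positive convex function on an interval cannot tend to zero at both ends. Hence each component contains $0$ or $T$, and the zero set of $\Lambda$ is an interval $[t_1,t_2]$ with $t_1<\theta$ and $t_2>T-\theta$. Point (ii) follows from \eqref{pmp}. On $(t_1,t_2)$ we have $\ddot\Lambda=0$, so $|u-\uh|\le\eps/\kappa\le\eta$ a.e. In particular $u$ stays at a distance at least $\delta/2$ from the bounds there.
\end{proof}

\begin{remark}
Since \eqref{P} always has a solution, singular arcs occur for an open set of data. If $\alpha\ne0$, the costate vanishes nowhere on the arc. The generalized Legendre coefficient of \cite{ABK} is
\[
\|b\Psi\|^2-\Re\la e,b^2\Psi\ra-2\Re\la p,i|\nabla b|^2\Psi\ra .
\]
It tends uniformly to $\|b\Psih\|^2\ge\kappa$ as $\mathbf d\to\hat{\mathbf d}$. So, in a smaller neighborhood, these arcs satisfy the strict generalized Legendre condition.
\end{remark}

\end{document}
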